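# Rapid Stabilization of Timoshenko Beam at and near the Critical Anti-Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing boundary controllers for a Timoshenko beam with anti-damping at its uncontrolled end assume that the anti-damping coefficient differs from the impedance of the shear waves. In this paper, we ask what happens at and near the excluded value, for a uniform beam with two inputs and full-state feedback. Unless the anti-stiffness and the shear coupling both vanish, the critical beam can still be stabilized at any rate, with explicit gains. The initial data must be compatible and have one derivative more than finite energy requires, or two if there is no anti-stiffness. No control can reduce this loss. In the second case, the feedback stops the beam in finite time. Under the same assumption, we find the least overshoot of rapid stabilization near the critical value, up to constant factors. It blows up like a power on one side of that value and faster than any power on the other.

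## I. Introduction

The Timoshenko beam is the standard model of a flexible structure when shear and rotary inertia matter, and its boundary control has a long history. Kim and Renardy [7] obtained exponential decay with two boundary dampers. Balakrishnan [2] studied superstability, that is, extinction in finite time. Woittennek and Rudolph [14] planned motions through a flat parametrization, and Schmidt et al. [12] recently used flatness to control a clamped beam with finite-time convergence.

Other works let the uncontrolled end inject energy. Smyshlyaev and Krstic [13] stabilized a string with boundary anti-damping. Building on the backstepping design of Di Meglio et al. [5], Chen, Vazquez and Krstic [3] achieved an arbitrary decay rate for a Timoshenko beam with anti-damping and anti-stiffness. Chen et al. [4] extended this to multilayer beams.

The designs in [3], [4], [13] all exclude the anti-damping that equals the wave impedance. For a plain string this is unavoidable: the boundary condition then constrains the arriving wave and leaves the departing one undetermined. To our knowledge, it has not been asked whether the beam shares this obstruction, or what rapid stabilization costs near the excluded value.

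The contribution of this paper is to answer both questions for the model of [3]. If the anti-stiffness or the shear coupling is nonzero, the obstruction reduces to a loss of exactly one or two derivatives, and the least overshoot follows one of four explicit laws.

Several tools are classical. We use a boundary determinant as in Kreiss's theory [8], whose uniform condition fails here. That lower-order terms govern reflection at a matched end is familiar from the Regge problem [11]. The controller combines the flat parametrization with the idea of finite spectrum assignment [9].

Section II states the problem. Section III gives the controller and the main results, and Section IV analyzes the controller. Section V treats the critical closed loop. Section VI proves the optimality results, Section VII gives an example, and Section VIII concludes.

## II. Problem Statement

As in [3], the displacement $u$ and the rotation $\alpha$ satisfy, for $x\in(0,1)$ and $t>0$,

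$$\varepsilon u_{tt}=u_{xx}-\alpha_x,\qquad \mu\alpha_{tt}=\alpha_{xx}+\frac a\varepsilon(u_x-\alpha),\tag{1}$$

$$u_x(0,t)=\alpha(0,t)-\theta u_t(0,t)-\xi u(0,t),\qquad \alpha_x(0,t)=0,\tag{2}$$

$$u_x(1,t)=V_1(t),\qquad \alpha_x(1,t)=V_2(t).\tag{3}$$

The parameters $\varepsilon,\mu>0$ and $a,\theta,\xi\in\mathbb R$ are known. Here $a$ is the shear coupling, $\theta$ the anti-damping and $\xi$ the anti-stiffness. Set

$$\tau_1=\sqrt\varepsilon,\quad \tau_2=\sqrt\mu,\quad \eta=\sqrt\varepsilon-\theta,\quad \rho=\frac{2\tau_1+\tau_2}{2\tau_1\tau_2(\tau_1+\tau_2)^2},\tag{4}$$

and let $\tau_{\min},\tau_{\max}$ be the smaller and larger of $\tau_1,\tau_2$. The critical case, excluded in [3], is $\eta=0$.

For $k\ge0$, let $\mathcal H^k$ be the space of states $w$ with $u,\alpha\in H^{k+1}(0,1)$ and $u_t,\alpha_t\in H^k(0,1)$, with norm $\|w\|_k$. A *solution* is continuous in time with values in $\mathcal H^0$, satisfies (1) in distributions, and satisfies (2)–(3) in $L^2_{\rm loc}$. The traces exist by Lemma 3 below.

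**Assumption 1.** $(\xi,a)\neq(0,0)$.

This replaces the assumption $\eta\ne0$ of [3]. Under it, we define

$$\nu=1\ \text{ if }\xi\ne0,\qquad \nu=2\ \text{ if }\xi=0 .$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with constants independent of the initial state and of small $\eta$.

## III. Controller Design and Main Results

### A. Transformation to a first-order system

Define

$$z_{1,3}=u_x-\alpha\pm\tau_1u_t,\qquad z_{2,4}=\alpha_x\pm\tau_2\alpha_t,\tag{5}$$

together with $Z=(z_1,z_2)^T$ and $X=(x_1,x_2)^T=(u(0,t),\alpha(0,t))^T$. We identify $w$ with $(z,X)$, so that $\|w\|_k\asymp\|z\|_{H^k}+|X|$. Then (1)–(2) become

$$z_x=Jz_t+Qz,\qquad z(0,t)=W_1\dot X+W_0X,\tag{6}$$

where $J=\operatorname{diag}(M,-M)$, $M=\operatorname{diag}(\tau_1,\tau_2)$ and, with $r=\tau_1/\tau_2$ and $W(s)=sW_1+W_0$,

$$Q=\frac12\begin{bmatrix}0&r&0&-r\\-\frac a\varepsilon&0&-\frac a\varepsilon&0\\0&-r&0&r\\-\frac a\varepsilon&0&-\frac a\varepsilon&0\end{bmatrix},\qquad 
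W=\begin{bmatrix}\eta s-\xi&0\\0&\tau_2s\\(\eta-2\tau_1)s-\xi&0\\0&-\tau_2s\end{bmatrix}.\tag{7}$$

We consider real feedback laws

$$Z(1,t)=\int_0^1K(y)z(y,t)\,dy+\Phi X(t),\qquad K\in L^2,\tag{8}$$

applied through $V_1=z_1+\alpha-\tau_1u_t$ and $V_2=z_2-\tau_2\alpha_t$ at $x=1$. The law of [3] has this form.

If $\eta\neq0$, the boundary condition in (6) can be solved for $\dot X$, $z_3(0,t)$ and $z_4(0,t)$. The plant is then a standard hyperbolic PDE-ODE system, and every law (8) gives a $C_0$-semigroup on $\mathcal H^0$. If $\eta=0$ this step fails, so we work in the frequency domain instead.

Call a function *regular* if it is holomorphic for $|s|>R$ and at infinity, with real Laurent coefficients. The radius $R$ is enlarged when needed. Let $E_j$ be the spectral projections of $J$, and $E_j(s)$ the corresponding Riesz projections of $J+Q/s$. As in [6, Ch. II], the matrix $S=\sum_jE_jE_j(s)$ is regular, $S(\infty)=I$, and $SE_j(s)=E_jS$. Hence $S(sJ+Q)S^{-1}$ commutes with $J$. The first two rows $\Pi$ of $S$ therefore satisfy

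$$\Pi(sJ+Q)=(sM+N)\Pi,\qquad \Pi(\infty)=[I\ \ 0],\tag{9}$$

where $N$ is regular and commutes with $M$. The matrix $\Pi$ extracts the waves that travel toward $x=0$. Define

$$C=\Pi W,\qquad n=[C_{22},\,-C_{12}],\qquad f=(1,0,1,0)^T,\qquad p=n\Pi f .$$

Then $nC=[\det C,\ 0]$, and $n,p$ do not depend on $\eta,\xi$. The next lemma is proved in Section IV-A.

**Lemma 1.**

(a) We have $p=\tau_2s+O(1)$ and $C=s\operatorname{diag}(\eta,\tau_2)+O(1)$, uniformly for bounded $\eta$. If $\varepsilon\ne\mu$, then $C_{12}(\infty)=\varepsilon/(\varepsilon-\mu)$.

(b) There is an odd regular function $\beta$, independent of $\eta,\xi$ and identically zero if $a=0$, such that

$$\det C=p\,(\eta s-\xi-\beta),\qquad \beta(s)=\rho a/s+O(s^{-3}).\tag{10}$$

(c) Let $\eta=0$ and $\delta>0$. Under Assumption 1, there are a regular $H$ and a real polynomial matrix $P$ such that

$$C=HP,\qquad H(\infty)=I,\qquad |H-I|\le\tfrac12\ \text{ for }|s|>R,\tag{11}$$

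and $\det P$ is a nonzero multiple of $(s+\delta)^{2-\nu}$.

### B. Stabilizing control law and main results

For a function holomorphic for large $|s|$, let $[\cdot]_+$ and $[\cdot]_-$ be the parts of its Laurent series with nonnegative and negative powers. The first part is entire.

Take any factorization (11). Put $d=\tau_{\max}-\tau_{\min}$ and $y_0=\tau_{\min}/\tau_{\max}$. If $\tau_1\le\tau_2$, let $h_\pm=[e^{ds}H_{21}/H_{22}]_\pm$ and

$$L=\begin{bmatrix}1&0\\-h_-&1\end{bmatrix}\begin{bmatrix}\frac{H_{22}}{\det H}&-\frac{H_{12}}{\det H}e^{-ds}\\[2pt]0&\frac1{H_{22}}\end{bmatrix},\qquad 
U=\begin{bmatrix}e^{\tau_1s}&0\\h_+e^{\tau_1s}&e^{\tau_2s}\end{bmatrix}.\tag{12}$$

If $\tau_1>\tau_2$, exchange the indices 1 and 2. Multiplying out gives $Le^{sM}H=U$. Thus

$$\Delta:=Le^{sM}C=UP\tag{13}$$

is entire, and $\det\Delta=e^{(\tau_1+\tau_2)s}\det P$. Separating the terms that contain $e^{-ds}$, we can write

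$$Le^{sM}=L_1e^{sM}+L_2e^{y_0sM},$$

with $L_1,L_2$ regular, $L_1(\infty)=I$ and $L_2(\infty)=0$. For a state $w=(z,X)$, define

$$F_x(s;w)=\Pi W_1X+\int_0^xe^{-y(sM+N)}\Pi Jz(y)\,dy,\qquad G=L_1e^{sM}F_1+L_2e^{y_0sM}F_{y_0}.\tag{14}$$

The control law is

$$Z(1,t)=-\frac{e^{N(\infty)}}{2\pi i}\oint G(\zeta;w(t))\,d\zeta,\tag{15}$$

where the contour is a large circle. It has the form (8), with a gain $K$ that is bounded and analytic on each side of $y_0$.

Let $\mathcal A$ be the closed-loop operator on $\mathcal H^0$:

$$\mathcal A(z,X)=\big(J^{-1}(z'-Qz),\,X'\big),\qquad W_1X'=z(0)-W_0X .$$

Its domain consists of the states in $\mathcal H^1$ that satisfy (8) and for which $X'$ exists. The vector $X'$ is unique because $W_1$ has rank two. Thus $D(\mathcal A^k)$ is the subspace of $\mathcal H^k$ defined by the usual finitely many compatibility conditions, and its graph norm is equivalent to $\|\cdot\|_k$.

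**Theorem 1.** Let $\theta=\sqrt\varepsilon$ and $\delta>0$, and let Assumption 1 hold. Apply the law (15) built from Lemma 1(c). Then $D(\mathcal A^\nu)$ is dense in $\mathcal H^0$, and each $w_0\in D(\mathcal A^\nu)$ gives a unique closed-loop solution. It satisfies

$$\|w(t)\|_0\lesssim e^{-\delta t}\|w_0\|_\nu,\qquad t\ge0.\tag{16}$$

For $t\ge2\tau_{\max}$, the bound holds with $\|w_0\|_0$ in place of $\|w_0\|_\nu$. If $\xi=0$, then $w(t)=0$ for $t\ge2\tau_{\max}$.

Neither the loss of derivatives nor Assumption 1 is due to the design.

**Theorem 2.** Let $\theta=\sqrt\varepsilon$ and $t_0>0$. Let $\mathcal V$ be any subspace of finite codimension in the space of $C^\infty$ states.

(i) Under Assumption 1, let $0\le k<\nu$. There is no constant $c$ such that every $w_0\in\mathcal V$ admits inputs and a solution with $\sup_{t\le t_0}\|w(t)\|_0\le c\|w_0\|_k$.

(ii) If $\xi=a=0$, some $w_0\in\mathcal V$ admits no solution on $[0,t_0]$, whatever the inputs.

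For $\eta\ne0$ and $\omega>0$, define the *least overshoot* $\Gamma_\omega$ as the infimum of all $\Gamma$ for which some law (8) achieves $\|w(t)\|_0\le\Gamma e^{-\omega t}\|w_0\|_0$ for all $w_0$ and $t$. Its square is the best possible constant $C_1$ in the estimate of [3, Thm. 1] with $C_2=2\omega$.

**Theorem 3.** Fix $\varepsilon,\mu,a,\xi$ satisfying Assumption 1, and fix $\omega>0$. As $\eta=\sqrt\varepsilon-\theta\to0$,

$$\Gamma_\omega\asymp\begin{cases}
|\eta|^{-1},&\xi\eta<0,\\
|\eta|^{-1}\exp\big(\tau_{\min}\,\xi/\eta\big),&\xi\eta>0,\\
|\eta|^{-3/2},&\xi=0,\ a\eta<0,\\
|\eta|^{-1}\exp\big(\tau_{\min}\sqrt{\rho a/\eta}\,\big),&\xi=0,\ a\eta>0 .
\end{cases}\tag{17}$$

The lower bounds hold for arbitrary inputs: some initial state is amplified by a factor of at least this order by time $\tau_{\min}$.

## IV. Controller Analysis

### A. The boundary determinant

This subsection proves Lemma 1. The terms of order $s^0$ in (9) give

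$$\Pi_{ij}=\frac{Q_{ij}}{(\tau_i-J_{jj})s}+O(s^{-2})\qquad\text{whenever }J_{jj}\ne\tau_i.\tag{18}$$

Part (a) follows from (7), (9), (18) and $C_{12}=\tau_2s(\Pi_{12}-\Pi_{14})$.

For (b), first let $a\ne0$. System (1) has the solutions

$$(u,\alpha)=(k,\ \varepsilon s^2-k^2)\,e^{st-kx},\qquad (k^2-\varepsilon s^2)(k^2-\mu s^2)+as^2=0,$$

for which $u_x-\alpha=-\varepsilon s^2e^{st-kx}$. For large $|s|$ there are two distinct roots $k_j=\tau_js+O(1)$. By (9), $\Pi$ annihilates the corresponding vectors $z$.

Combine these two solutions with weights $k_2(k_2^2-\varepsilon s^2)$ and $-k_1(k_1^2-\varepsilon s^2)$, and divide by $k_1k_2(k_2^2-k_1^2)$. At $x=t=0$ the result has $u=1$, $\alpha_x=0$ and $u_x-\alpha=\beta-\tau_1s$, where

$$\beta:=\tau_1s-\frac{\varepsilon s^2(\mu s^2+k_1k_2)}{k_1k_2(k_1+k_2)} .$$

Put $\kappa=\sqrt{1+a/(\varepsilon\mu s^2)}-1$. Then

$$k_1k_2=\tau_1\tau_2s^2(1+\kappa),\qquad k_1+k_2=s\sqrt{(\tau_1+\tau_2)^2+2\tau_1\tau_2\kappa}.$$

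Hence $\beta$ is odd and regular, and

$$\beta=\frac{\tau_1\tau_2(2\tau_1+\tau_2)}{(\tau_1+\tau_2)^2}\,s\kappa+O(s\kappa^2)=\frac{\rho a}s+O(s^{-3}).$$

If $a=0$, use instead $u=e^{s(t-\tau_1x)}$ and $\alpha=0$, with $\beta=0$.

Let $e_j$ denote the coordinate vectors. In both cases, the solution has $z(0,0)=\beta f-2\tau_1se_3+\alpha(0,0)We_2$. The row $n\Pi$ annihilates this vector and $We_2$. Since $We_1=(\eta s-\xi)f-2\tau_1se_3$, we obtain (10).

For (c), take

$$P=\begin{bmatrix}1&0\\0&s+\delta\end{bmatrix}\ \text{ if }\xi\ne0,\qquad P=\begin{bmatrix}1&\tau_1\tau_2(\tau_1+\tau_2)s/a\\0&1\end{bmatrix}\ \text{ if }\xi=0 .$$

In the first case, $CP^{-1}$ is bounded at infinity by (a). In the second, (18) gives

$$Ce_1=\frac{a}{\tau_1(\tau_1+\tau_2)}\,e_2+O(1/s),$$

so $CP^{-1}$ is again bounded. By (10), its determinant tends to $-\tau_2\xi$ or $-\tau_2\rho a$, respectively. Multiplying $P$ on the left by the invertible matrix $(CP^{-1})(\infty)$ and enlarging $R$ gives (11). ∎

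### B. The closed loop in the frequency domain

For an initial state $w_0=(z_0,X_0)$, the Laplace transform of (6) is

$$\hat z'=(sJ+Q)\hat z-Jz_0,\qquad \hat z(0)=W(s)\hat X-W_1X_0.\tag{19}$$

Each $\hat X$ determines exactly one solution $\hat w=(\hat z,\hat X)$.

**Lemma 2.** Let $g=[G(\cdot\,;w_0)]_+$. A solution of (19) satisfies the feedback relation (15) if and only if

$$\Delta(s)\hat X=g(s).\tag{20}$$

For each real $\sigma$ the following bounds hold, with constants that depend on $H$ only through $R$.

(a) For $\operatorname{Re}s\ge\sigma$ and $|s|\ge2R$, we have $L^{\pm1}=I+O(1/s)$ and $g=Le^{sM}F_1+q$, where $|F_1|+|q|\lesssim\|w_0\|_0$.

(b) For $\operatorname{Re}s\le\sigma$, we have $|g|\lesssim\|w_0\|_0$ and $|U^{-1}|\lesssim e^{\tau_{\max}|\operatorname{Re}s|}$.

(c) If $\sigma\neq0$, the function $g^\circ=g-\Delta X_0/s$ has $L^2$ norm $\lesssim\|w_0\|_0$ on the line $\operatorname{Re}s=\sigma$.

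*Proof.* By (9) and (19),

$$e^{-xN}\Pi\hat z(x)=e^{xsM}\big(C\hat X-F_x(s;w_0)\big).$$

The same $\hat w$ also solves (19) with $s$ replaced by $\zeta$ and $w_0$ by $w_0+(\zeta-s)\hat w$. Therefore

$$(L_1e^{-N}\Pi)(\zeta)\hat z(1)+(L_2e^{-y_0N}\Pi)(\zeta)\hat z(y_0)=\Delta(\zeta)\hat X-G(\zeta;w_0)-(\zeta-s)G(\zeta;\hat w).$$

Divide by $2\pi i(\zeta-s)$ and integrate over a large circle. This gives

$$e^{-N(\infty)}\hat Z(1)+\frac1{2\pi i}\oint G(\zeta;\hat w)\,d\zeta=\Delta(s)\hat X-g(s),$$

which proves the equivalence. So far we have used only that $\Delta$ is entire and that $L_1,L_2$ are holomorphic at infinity with values $I,0$.

For $|s|\ge2R$, Cauchy's estimates give $H^{\pm1}=I+O(1/s)$, $h_-=O(1/s)$ and $[G]_-=O(\|w_0\|_0/|s|)$. Part (a) follows from (12) and

$$q=-L_2e^{y_0sM}(F_1-F_{y_0})-[G]_- .$$

In a left half-plane with $|s|\ge2R$, the functions $e^{xsM}F_x$ and $h_+$ are bounded. This proves (b) there.

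On a vertical line, replacing $N,\Pi$ by their values at infinity changes the integrals in (14) by $O(\|w_0\|_0/|s|)$. The resulting integrals are in $L^2$ by Plancherel's theorem. The remaining term of $G$ is

$$Le^{sM}\Pi W_1X_0=\Delta X_0/s+O(|X_0|/|s|).$$

This proves (c) for $|s|\ge2R$. In the disc $|s|\le2R$, apply the maximum principle to $g$, $U^{-1}$ and $\Delta$. ∎

## V. Stability and Well-Posedness of Closed Loop

This section proves Theorem 1.

### A. Energy estimates

**Lemma 3.** Let $z$ be continuous in $t\geq0$ with values in $L^2(0,1)$ and satisfy $z_x=Jz_t+Qz$.

(a) For each $x\in[0,1]$ and $t_0>0$,
$$\int_0^{t_0}|z(x,t)|^2dt\lesssim\sup_{t\le t_0}\|z(\cdot,t)\|_{L^2}^2 .$$

(b) For each $\omega\in\mathbb R$,
$$\sup_{t\ge0}e^{2\omega t}\|z(\cdot,t)\|^2_{L^2}\lesssim\|z(\cdot,0)\|_{L^2}^2+\int_0^\infty e^{2\omega t}|z(0,t)|^2dt .$$

(c) If $z(0,t)=0$ for $t>t_1$, then $z(\cdot,t)=0$ for $t\ge t_1+\tau_{\max}$.

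*Proof.* After mollifying in time, we may use the identities

$$\partial_x|z|^2=\partial_t(z^TJz)+O(|z|^2),\qquad \partial_t(z^T|J|z)=\partial_x(z_1^2+z_2^2-z_3^2-z_4^2)+O(|z|^2),\tag{21}$$

where $|J|=\operatorname{diag}(M,M)$. For (a), integrate the first identity over $t\in[0,t_0]$ and between $x$ and $x'$, then average over $x'$.

For (b), apply the first identity and Gronwall's inequality in $x$ to $\int_0^{T-\tau_{\max}x}e^{2\omega t}|z|^2dt$. The upper limit contributes a nonpositive term. Letting $T\to\infty$ bounds $\sup_x\int_0^\infty e^{2\omega t}|z|^2dt$ by the right side of (b). Integrating the second identity with the weight $e^{2\omega t}$ then gives (b).

For (c), use the same Gronwall argument on $t_1+\tau_{\max}x<t<T-\tau_{\max}x$. ∎

### B. Well-posedness

Let $\eta=0$. Lemma 1 gives $|C^{-1}|\lesssim|s|^{\nu-1}$. By Lemma 2, for large $\operatorname{Re}s$ the equation $(s-\mathcal A)\hat w=w_0$ has a unique solution, with

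$$\hat X=C^{-1}(F_1+e^{-sM}L^{-1}q)=O(|s|^{\nu-1}\|w_0\|_0).$$

The multiplier behind the second identity in (21), applied to (19), yields

$$\operatorname{Re}s\,\|\hat z\|_{L^2}^2\lesssim|\hat Z(1)|^2+|\hat z(0)|^2+\|\hat z\|_{L^2}^2+\|z_0\|_{L^2}^2 .$$

Since $|\hat Z(1)|\lesssim\|\hat w\|_0$ by (8), we get $\|(s-\mathcal A)^{-1}\|\lesssim|s|^\nu$ in some half-plane $\operatorname{Re}s\ge\sigma_0>0$.

The domain $D(\mathcal A)$ is dense, because $z(0)$ and $Z(1)$ can be adjusted by changes that are small in $L^2$. Applying powers of the resolvent shows that each $D(\mathcal A^{k+1})$ is dense in $D(\mathcal A^k)$.

Lyubich's theorem [10, Ch. 4, Thm. 1.2] states that classical solutions are unique when the resolvent exists and grows subexponentially as $s\to+\infty$. If $w$ is a closed-loop solution with $w_0=0$, then $\int_0^tw$ is a classical solution with zero data. Hence $w=0$.

For existence, first let $w_0\in D(\mathcal A^m)$ with $m=\nu+3$. As usual for polynomially bounded resolvents [1, Sec. 3.2],

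$$w(t)=\sum_{k<m}\frac{t^k}{k!}\mathcal A^kw_0+\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma_0}e^{st}s^{-m}(s-\mathcal A)^{-1}\mathcal A^mw_0\,ds$$

is a classical solution with Laplace transform $\hat w=(s-\mathcal A)^{-1}w_0$. Moreover,

$$s\hat w-w_0=\sum_{k=1}^\nu s^{-k}\mathcal A^kw_0+s^{-\nu}\big(s(s-\mathcal A)^{-1}-I\big)\mathcal A^\nu w_0 .$$

The $X$-component of the last term is $s^{1-\nu}\Delta^{-1}g^\circ$, with $g^\circ$ computed from $\mathcal A^\nu w_0$. The factor $s^{1-\nu}\Delta^{-1}$ is bounded on the line $\operatorname{Re}s=\sigma_0$. Lemma 2(c) and Plancherel's theorem give $\|e^{-\sigma_0t}\dot X\|_{L^2}\lesssim\|w_0\|_\nu$, and integration gives the same bound for $X$. By Lemma 3(b),

$$\|w(t)\|_0\lesssim e^{\sigma_0t}\|w_0\|_\nu.\tag{22}$$

Density and Lemma 3(a) extend existence and (22) to all $w_0\in D(\mathcal A^\nu)$.

### C. Decay and finite-time convergence

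By (20), $\hat X=P^{-1}U^{-1}g$. This function is entire if $\nu=2$, and has at most a simple pole at $-\delta$ if $\nu=1$. Let $X_*$ be its residue there. Then $|X_*|\lesssim\|w_0\|_0$, and $X_*=0$ if $\nu=2$.

By Lemma 2(a)–(b), the function $\hat X-X_*/(s+\delta)$ is entire of exponential type at most $\tau_{\max}$. The Paley–Wiener theorem gives $X(t)=e^{-\delta t}X_*$ for $t>\tau_{\max}$. Lemma 3(c) then shows that

$$z(x,t)=e^{-\delta t}e^{x(Q-\delta J)}W(-\delta)X_*,\qquad t\ge2\tau_{\max}.$$

Together with (22) on $[0,2\tau_{\max}]$, this proves Theorem 1. ∎

## VI. Optimality and Least Overshoot

### A. The equation at the uncontrolled end

Let $\varphi\in L^2(\mathbb R)$ be supported in $[0,\tau_{\min}]$. Treating $x$ as the evolution variable, solve $z_x=Jz_t+Qz$ for $t\in\mathbb R$ with $z(0,t)=f\varphi(t)$. Call the solution $z^\varphi$, and put $w^\varphi_0=(z^\varphi(\cdot,0),0)$. This is an initial state that can exert the shear force $\varphi$ on a pinned end.

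The function $z^\varphi$ vanishes for $t<-\tau_{\max}$. Lemma 3(b), applied from that time to $z^\varphi$ and its time derivatives, and interpolation give

$$\|w_0^\varphi\|_k\lesssim\|\varphi\|_{H^k(\mathbb R)},\qquad k\ge0.\tag{23}$$

Write $\beta=\sum_{j\ge0}\beta_js^{-j-1}$, and let $b(t)=\sum_{j\ge0}\beta_jt^j/j!$ be its inverse Laplace transform.

**Lemma 4.** Let $t_0\le\tau_{\min}$. For any parameters and any inputs, a solution on $[0,t_0]$ starting at $w_0^\varphi$ satisfies

$$\eta\dot x_1(t)-\xi x_1(t)-\int_0^tb(t-t')x_1(t')\,dt'=\varphi(t).\tag{24}$$

*Proof.* In this proof, hats denote Laplace integrals over $[0,t_0]$, and $\equiv$ denotes equality up to $O(e^{-t_0\operatorname{Re}s})$ for $\operatorname{Re}s\ge2R$.

The difference $v=z-z^\varphi$ has zero initial value, so $\hat v'=(sJ+Q)\hat v+e^{-st_0}Jv(\cdot,t_0)$. By (9),

$$C\hat X-\Pi f\hat\varphi\equiv\Pi\hat v(0)\equiv e^{-sM-N}\Pi\hat v(1)\equiv0 .$$

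Multiplying by the bounded row $n/p$ gives $(\eta s-\xi-\beta)\hat x_1\equiv\hat\varphi$. Thus the difference $\ell$ of the two sides of (24) satisfies $\hat\ell\equiv0$. The entire function $e^{st_0}\hat\ell(s)$ is then bounded and tends to zero as $s\to-\infty$. Liouville's theorem gives $\ell=0$. ∎

Since $2\tau_1\dot x_1=z_1(0,t)-z_3(0,t)$, Lemma 3(a) also gives

$$\|x_1\|_{H^1(0,t_0)}\lesssim\sup_{t\le t_0}\|w(t)\|_0.\tag{25}$$

*Proof of Theorem 2.* We may assume $t_0\le\tau_{\min}$. The functions $\varphi\in C_c^\infty(0,t_0)$ with $w_0^\varphi\in\mathcal V$ form an infinite-dimensional space. If $\eta=\xi=a=0$, then (24) forces $\varphi=0$, which proves (ii).

For (i), equation (24) with $\eta=0$ gives $\|\varphi\|_{H^\nu}\lesssim\|x_1\|_{H^1}$, since convolution with $b$ gains one derivative. If $c$ existed, (23) and (25) would give $\|\varphi\|_{H^\nu}\lesssim\|\varphi\|_{H^k}$ on an infinite-dimensional space. This contradicts the compactness of the embedding $H^\nu\subset H^k$ on a bounded interval. ∎

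### B. Lower bound on the overshoot

Now let $\eta\ne0$ be small. By (24), $\dot x_1=\mathcal T\varphi$ on $(0,\tau_{\min})$, where $\mathcal T$ is the causal convolution with transfer function

$$\Theta(s)=\frac{s}{\eta s-\xi-\beta(s)} .$$

By (23) and (25), it suffices to bound the norm of $\mathcal T$ on $L^2(0,\tau_{\min})$ from below. Define

$$\lambda=\frac\xi\eta,\quad \psi=\frac{\xi s}{\xi+\beta}\quad(\nu=1),\qquad\quad \lambda=\sqrt{\frac{\rho a}\eta},\quad \psi=s\sqrt{\frac{\rho a}{s\beta}}\quad(\nu=2).$$

For $\nu=2$, the number $\lambda$ is positive or imaginary. In both cases, $|\lambda|^\nu\asymp|\eta|^{-1}$ and

$$\eta s-\xi-\beta=-(\xi+\beta)\big(1-(\psi/\lambda)^\nu\big).$$

The function $\psi-s$ is regular and independent of $\eta$. After enlarging $R$, the map $\psi$ is therefore bi-Lipschitz on $|s|\ge R$ and takes each large value once.

Thus $\Theta$ has exactly $\nu$ poles there, all simple. One is $s_1=\psi^{-1}(\lambda)=\lambda+O(1)$. If $\nu=2$, the other is $s_2=-s_1$, since $\psi$ is odd. By symmetry, the poles are real or imaginary according as $\lambda$ is. Uniformly in $\eta$,

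$$|\Theta(s)|\asymp\frac{|s|^\nu}{\prod_k|1-s/s_k|},\qquad |s|\ge R.\tag{26}$$

The residues $r_k$ of $\Theta$ consequently satisfy $|r_k|\asymp|\lambda|^{\nu+1}$. By the maximum principle, $\Theta-\sum_kr_k/(s-s_k)=O(|\lambda|^\nu)$ for $|s|\ge R$. So $\mathcal T$ is convolution with $\sum_kr_ke^{s_kt}$, plus an operator of norm $O(|\lambda|^\nu)$. There are three cases.

- **$\lambda<0$.** The operator $\mathcal T$ equals $\eta^{-1}I$ plus a compact operator, so $\|\mathcal T\|\ge|\eta|^{-1}$.
- **$\lambda>0$.** The input $e^{-s_1t}$ has norm $\asymp\lambda^{-1/2}$. Its output is $r_1\sinh(s_1t)/s_1$ up to an $L^2$ error $O(\lambda^{\nu-1/2})$. Hence $\|\mathcal T\|\gtrsim\lambda^\nu e^{\tau_{\min}\lambda}$.
- **$\lambda$ imaginary.** The input $e^{s_1t}$ gives $r_1te^{s_1t}$ up to an $L^2$ error $O(|\lambda|^2)$. Taking its real or imaginary part gives $\|\mathcal T\|\gtrsim|\lambda|^3$.

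These are the lower bounds in (17).

### C. A feedback that attains the bound

*Step 1: a factorization uniform in $\eta$.* Fix $\delta>\omega$, and let $P_0$ be the matrix of Lemma 1(c). For Laurent series, use the submultiplicative norm $\|\sum c_js^j\|_R=\sum|c_j|R^j$. The function $E=CP_0^{-1}-I$ is affine in $\eta$, and it vanishes at infinity when $\eta=0$. We can therefore fix $R>\delta$ so that $\|E\|_R\le1/10$ for all small $\eta$.

By contraction, the equation $Y=-[E+YE]_-$ has a solution with $\|Y\|_R\le1/9$. The matrix $P_1=(I+Y)(I+E)$ has no negative powers and at most a pole at infinity, so it is a polynomial. Also $|P_1-I|\le2/9$ for $|s|\le R$. Thus (11) holds with $H=(I+Y)^{-1}$ and $P=P_1P_0$, and Lemma 2 applies uniformly in $\eta$.

The zeros of $\det\Delta$ are the $s_k$ and, if $\nu=1$, the point $-\delta$. On the line $\operatorname{Re}s=-\omega$, the matrix $s\Delta^{-1}$ is bounded for $|s|\le2R$, and it is $O(|\Theta|)$ elsewhere by Lemmas 1 and 2(a). By (26), on this line,

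$$|s\Delta^{-1}|\lesssim|\lambda|^\nu\ \text{ if }\lambda\text{ is real},\qquad |s\Delta^{-1}|\lesssim|\lambda|^3\ \text{ if }\lambda\text{ is imaginary}.\tag{27}$$

*Step 2: moving the large eigenvalues.* We use the classical all-pass reflection. For each $s_k$ with $\operatorname{Re}s_k>-\omega$, in turn, multiply the current $\Delta$ on the left by

$$I+\frac{2(\operatorname{Re}s_k+\omega)}{s-s_k}\,\Pi_k .$$

Here $\Pi_k$ is the rank-one orthogonal projection that annihilates the range of the current $\Delta(s_k)$. The result is entire, and the zero $s_k$ of its determinant moves to $-2\omega-\bar s_k$.

Let $B$ be the product of these factors. Then $B(\infty)=I$, $B$ is unitary on the line $\operatorname{Re}s=-\omega$, and $B\Delta$ is invertible for $\operatorname{Re}s\ge-\omega$.

The matrix $B$ is real. Indeed, put $\tilde B(s)=\overline{B(\bar s)}$. The rational matrix $\tilde BB^{-1}=(\tilde B\Delta)(B\Delta)^{-1}$ and its inverse are holomorphic in that half-plane and unitary on its boundary. By the maximum principle it is constant, hence equal to $I$.

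Use the law (15) with $BL_1,BL_2$ in place of $L_1,L_2$. Then (20) becomes

$$B\Delta\hat X=[Bg]_+=Bg-\sum_k\frac{v_k}{s-s_k},$$

where the $v_k$ are the residues of $Bg$. Equivalently,

$$s\hat X-X_0=s\Delta^{-1}\Big(g^\circ-B^{-1}\sum_k\frac{v_k}{s-s_k}\Big).\tag{28}$$

As in Section V-C, for $t>\tau_{\max}$ the function $X$ is a finite sum of modes that decay faster than $e^{-\omega t}$. So Plancherel's theorem applies on the line $\operatorname{Re}s=-\omega$, and $\|e^{\omega t}X\|_{L^2}\le\omega^{-1}\|e^{\omega t}\dot X\|_{L^2}$. By Lemma 3(b), it remains to bound the $L^2$ norm of (28) on that line when $\|w_0\|_0=1$.

*Step 3: the estimate.* By (27) and Lemma 2(c), the term with $g^\circ$ is within the bounds (17). If $\lambda<0$, there is no other term. If $\lambda$ is imaginary, Lemma 2(b) gives $|v_k|\lesssim1$, so the total is $O(|\lambda|^3)$.

Let $\lambda>0$. Only $s_1$ is moved, and the remaining term is

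$$-\frac{s\Delta^{-1}v_1}{s+s_1+2\omega}.\tag{29}$$

The factor $1/(s+s_1+2\omega)$ has $L^2$ norm $\asymp\lambda^{-1/2}$. The row $\tilde n=(ne^{-sM}L^{-1})(s_1)$ annihilates $\Delta(s_1)$, so $v_1$ is parallel to $\tilde n^T$. At $s_1$ we have

$$\tilde ng=nF_1+\tilde nq,\qquad F_1=CX_0/s_1+O(\lambda^{-1/2}),\qquad nC=0 .$$

Hence

$$|v_1|=2(s_1+\omega)\frac{|\tilde ng(s_1)|}{|\tilde n|}\lesssim\frac{\lambda^{3/2}}{|\tilde n|}+\lambda .$$

If $\tau_1\le\tau_2$, then $|\tilde n|\gtrsim\lambda e^{-\tau_1\lambda}$. By (27), the norm of (29) is $O(\lambda^\nu e^{\tau_1\lambda})$.

If $\tau_2<\tau_1$, then $C_{12}(\infty)\ne0$ gives $|\tilde n|\asymp e^{-\tau_2\lambda}$, and $v=\tilde n^T/|\tilde n|$ equals $\pm e_2+O(1/\lambda)$. The two columns of the adjugate of $C$ are $O(|s|)$ and $O(1+|\eta s|)$, and $L^{-1}=I+O(1/s)$. On the line, for $|s|\ge2R$, we thus have

$$|s\Delta^{-1}v|\lesssim\frac{|s|\,(1+|s|/\lambda)}{|\det C|}\asymp\Big(\frac{|s|}{1+|s|/\lambda}\Big)^{\nu-1}\le\lambda^{\nu-1}.$$

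The left side is bounded on the rest of the line. The norm of (29) is therefore $O(\lambda^\nu e^{\tau_2\lambda})$.

In both cases the bound is $O(|\eta|^{-1}e^{\tau_{\min}\lambda})$. This proves Theorem 3. ∎

## VII. Example

We evaluate the theorems for $\varepsilon=1$, $\mu=2$, $a=1$, $\xi=1$, the values used in [3]. At $\theta=1$, any decay rate can be obtained for compatible data, with the loss of one derivative. Near this value,

$$\Gamma_\omega\asymp\frac1{\theta-1}\quad(\theta\downarrow1),\qquad \Gamma_\omega\asymp\frac{e^{1/(1-\theta)}}{1-\theta}\quad(\theta\uparrow1).$$

The beam with slightly less anti-damping is thus far harder to stabilize. It has a fast unstable mode localized at $x=0$, which grows until the first control wave arrives.

If $\xi$ is changed to zero, the critical beam is at rest from $t=2\sqrt2$ on, for all compatible data in $\mathcal H^2$.

## VIII. Concluding Remarks

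For the uniform beam, the critical anti-damping rules out stabilization of smooth compatible data only when $\xi=a=0$. Otherwise, the anti-stiffness or the memory term in (24) determines the reflected wave, at the price of one or two derivatives. The same equation fixes the order of the least overshoot on both sides of the critical value.

We have not shown that the settling time $2\tau_{\max}$ is minimal. Output feedback, nonuniform beams, and an anti-damping that crosses the critical value in time are not treated here.
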